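# Limit laws for tails affected by truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** High excesses of a right truncated variable are often fitted with a truncated generalised Pareto distribution. This is justified by assuming that the unobserved parent lies in a max-domain of attraction and that the truncation is rough or light. We ask whether other limit models exist and whether these assumptions are needed, and obtain a Pickands–Balkema–de Haan theorem for truncated tails. If the threshold depends continuously on the truncation point, the only continuous limits are the generalised Pareto laws, truncated or not, and the log-uniform laws and their reflections. Except for the uniform limit we determine all domains of attraction, and show that a generalised Pareto limit forces both assumptions. For unbounded parents we also list all limits that arbitrary thresholds can produce. The list contains some unexpected laws: a density with two steps occurs exactly when its jump lies in the left half of its support, midpoint included.

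## 1 Introduction

The peaks over threshold (POT) method rests on a theorem with two directions. Let $Y$ have distribution function $F$, quantile function $Q$ and right endpoint $y^*\le\infty$. Write $U(y)=Q(1-1/y)$ and $k_\xi(v)=(v^\xi-1)/\xi$, with $k_0=\log$. Then $Y$ belongs to the max-domain of attraction $\mathcal D_\xi$ if and only if, for some positive function $a_Y$,
$$\frac{U(vy)-U(y)}{a_Y(y)}\to k_\xi(v)\qquad (y\to\infty,\ v>0)\tag{1}$$
(de Haan and Ferreira, 2006, Theorem 1.1.6). Under (1), rescaled excesses over high thresholds converge to a generalised Pareto distribution (GPD). Conversely, no other continuous limit is possible, and a GPD limit implies (1) (Balkema and de Haan, 1974; Pickands, 1975). The converse is what singles out the GPD as the model for tails.

Earthquake magnitudes, river flows and diamond sizes may be observed only below a truncation point $T$. Truncated Pareto-type tails were studied by Aban et al. (2006), Chakrabarty and Samorodnitsky (2012) and Beirlant et al. (2016). Beirlant, Fraga Alves and Reynkens (2017) extended the approach to light tails. They assume (1) and distinguish two regimes for the threshold $t$, with $\sigma_t$ the scale of the excesses. Under **rough truncation**, $(T-t)/\sigma_t\to\kappa$, the limit of the excesses has right tail function
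$$\bar F_{\xi,\kappa}(x)=\frac{(1+\xi x)^{-1/\xi}-\pi}{1-\pi},\qquad 0<x<\kappa,\qquad \pi=(1+\xi\kappa)^{-1/\xi}.\tag{2}$$
Under **light truncation** the GPD itself is recovered, which is the case $\pi=0$. Their estimators of the truncated mass and of the parent quantiles are derived from (2). So is one of the estimators of the maximum magnitude in Beirlant et al. (2019).

These works give the direct half of a POT theorem, and to our knowledge the converse has not been considered. Is (2) the only possible model? If it appears, must the parent satisfy (1), and must the truncated fraction be the number $\pi$ in (2)? The classical argument does not apply, since it compares nested half-lines. Here one conditions on windows $(t,T)$ of which both ends move, and the lower end is the analyst's choice.

We answer these questions in Section 3. Theorem 1 treats thresholds that move continuously, or for which the truncated fraction stays away from 0 and 1. Theorem 2 treats arbitrary thresholds. Section 4 gives examples, and the proofs are in the Appendix.

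## 2 Model

Let $\mu$ be the law of $Y$. We assume only that $\mathbb P(Y=y^*)=0$. The observed variable $X$ is distributed as $Y$ given $Y<T$, and all limits are taken as $T\uparrow y^*$.

A *threshold rule* is any function $t=t(T)$ such that $t(T)\to y^*$ and the window $W_T=(t(T),T)$ has mass $m_T=\mu(W_T)>0$. The truncated fraction of the tail above the threshold is
$$\pi_T=\frac{\mathbb P(Y\ge T)}{\mathbb P(Y>t(T))}.$$
We study the weak convergence
$$\mathbb P\left(\frac{X-b_T}{a_T}\le x\,\Big|\,X>t(T)\right)=\mathbb P\left(\frac{Y-b_T}{a_T}\le x\,\Big|\,Y\in W_T\right)\to G(x),\tag{3}$$
with $a_T>0$ and $b_T\in\mathbb R$. Convergence is required along all $T$, as it is required along all thresholds in the classical theorem. Along a single sequence $T_n$ the windows can be disjoint, and any limit can then be planted in them.

Two conditions on the rule will be used:

- $(\mathcal C)$ The function $t$ is continuous. It need not be monotone.
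- $(\mathcal R)$ $0<\liminf\pi_T\le\limsup\pi_T<1$. No regularity of $t$ is required.

Condition $(\mathcal R)$ expresses rough truncation without presupposing a domain of attraction.

Finally, $F$ belongs to de Haan's class $\Pi$ if $\{F(vy)-F(y)\}/\ell(y)\to\log v$ as $y\to\infty$, for all $v>0$ and some positive function $\ell$. These are the super-heavy tails of Fraga Alves et al. (2009). They lie in no max-domain of attraction.

## 3 Limit laws

### 3.1 Continuous or rough thresholds

Let $V$ be uniform on $(0,1)$. The law (2) is that of $k_\xi\big(1/\{1-(1-\pi)V\}\big)$. We denote it by $G_{\xi,\pi}$, for $\xi\in\mathbb R$ and $0\le\pi<1$. It is uniform when $\xi=-1$.

**Theorem 1.** *Let the threshold rule satisfy $(\mathcal C)$ or $(\mathcal R)$, and let (3) hold with $G$ continuous. Then, up to location and scale, exactly one of the following holds.*

*(a) $G=G_{\xi,\pi}$ with $\xi\ne-1$ and $0\le\pi<1$. In this case $Y\in\mathcal D_\xi$ and $\pi_T\to\pi$.*

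*(b) $G$ is the law of $\lambda^V$ with $\lambda>1$. In this case $y^*=\infty$, $F\in\Pi$ and $T/t(T)\to\lambda$.*

*(c) $G$ is the law of $-\lambda^V$ with $\lambda>1$. In this case $y^*<\infty$, the distribution function of $1/(y^*-Y)$ is in $\Pi$, and $\{y^*-t(T)\}/(y^*-T)\to\lambda$.*

*(d) $G$ is uniform.*

*In (b) and (c), $\pi_T\to1$. Conversely, for any threshold rule, the conditions stated in (a), (b) or (c) imply (3) with the corresponding limit.*

Case (a) consists precisely of rough and light truncation. The laws in (b) and (c) are the limits of (2) as $\xi\to\pm\infty$ with $1+\xi\kappa$ fixed. Case (d) carries no information under $(\mathcal C)$: any parent with a continuous positive density gives a uniform limit if the windows are narrow enough. Under $(\mathcal R)$ this exception disappears.

**Corollary 1.** *$Y$ belongs to some max-domain of attraction if and only if (3) holds, with a continuous $G$, for some threshold rule satisfying $(\mathcal R)$.*

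### 3.2 Arbitrary thresholds

We now drop all conditions on the rule and on $G$, and normalise by the window itself:
$$b_T=t(T),\qquad a_T=T-t(T).\tag{4}$$
Then $G$ is a law on $[0,1]$. If $y^*<\infty$, every such law occurs (Section 4). For unbounded parents very few do. Below, $z_+^\alpha$ means $z^\alpha$ for $z>0$ and $0$ otherwise.

**Theorem 2.** *A law $G$ on $[0,1]$ is the limit in (3)–(4), for some parent with $y^*=\infty$ and some threshold rule, if and only if it is one of the following:*

*(i) a law with density proportional to $e^{cx}$ or to $(x-\theta)^\alpha$, where $c,\alpha\in\mathbb R$ and $\theta<0$;*

*(ii) a law with density proportional to $(x-\theta)_+^\alpha$, where $\alpha>-1$ and $0\le\theta<1$;*

*(iii) a law whose density is proportional to $(\theta-x)_+^\alpha$ with $\alpha>-1$, or is a positive constant on each of $(0,\theta)$ and $(\theta,1)$, where in both cases $0<\theta\le1/2$;*

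*(iv) a mixture of the point mass at $0$ and the law with density $(\alpha+1)x^\alpha$, where $\alpha>-1$;*

*(v) a point mass, or a law carried by $\{0,1\}$.*

*Each non-degenerate law in this list is obtained from a parent that belongs to no max-domain of attraction.*

For instance, no choice of thresholds produces a truncated normal limit, nor $G_{\xi,\pi}$ with $\xi<0$, $\xi\neq-1$. On the other hand, once the threshold may jump, even a truncated exponential limit does not imply (1).

The difficulty in Theorem 2 is that windows with nearby endpoints may have unrelated lengths. In the related setting of tangent measures, one measure can imitate every shape at almost every point (O'Neil, 1995), though not at every point (Sahlsten, 2012). Theorem 2 shows how strong the requirement "at every point" is, even for a single shape.

## 4 Examples

First, consider the **super-heavy tail** $1-F(y)=1/\log y$, $y>e$. Its untruncated excesses have no continuous limit. After truncation, the rule $t=T/\lambda$ gives the limit in Theorem 1(b). Truncation thus enlarges the class of parents to which a POT model applies.

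Secondly, consider **von Mises' example** $1-F(y)=e^{-y-\sin y}$, $y>0$. It lies in no max-domain of attraction and not in $\Pi$. By Theorem 1, no continuous rule gives a continuous limit other than the uniform law. By Corollary 1, no rule satisfying $(\mathcal R)$ gives a continuous limit at all.

Thirdly, **neither bound in $(\mathcal R)$ can be removed**, even for monotone rules. Let $Y$ have density proportional to $2^{-j}(y-j)$ on $(j,j+1]$, $j\ge0$, and put $t(T)=j$ on that interval. Then $\pi_T\ge1/2$, and (3)–(4) hold with $G(x)=x^2$, which is not in Theorem 1.

For the other bound, let $G$ be any law on $[0,1]$ and take laws $G_n\to G$ on $(0,1)$. Put $y_n=1-1/n!$, and place on $(y_n,y_{n+1})$ a rescaled copy of $G_n$ with mass proportional to $1/n!$. Let $t(T)=y_n$ for $y_{n+1}\le T<y_{n+2}$. The window differs from $(y_n,y_{n+1})$ by $O(1/n)$ in relative length and relative mass. Hence (3)–(4) hold with limit $G$, while $\pi_T\to0$.

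## 5 Discussion

Under $(\mathcal C)$ or $(\mathcal R)$, the truncated GPD has the same status as the GPD in the classical theory. In particular, write $D_T=\mathbb P(Y\ge T)/\mathbb P(Y<T)$ for the truncation odds. A non-uniform limit (2) with $\pi>0$ forces
$$\frac{\mathbb P(X>t)}{D_T}\to(1+\xi\kappa)^{1/\xi}-1 .$$
This is the relation behind the estimator of $D_T$ in Beirlant, Fraga Alves and Reynkens (2017). It follows from the convergence of the observable excesses alone. In the log-uniform cases the same ratio tends to 0, so that almost the whole tail is hidden.

These conclusions concern the behaviour at all large truncation points. A single sample still cannot verify what happens above its own $T$. We have not classified the discontinuous limits under general affine normalisation.

## Appendix: proofs of Theorems

Identifying a limit law through its symmetries is a standard device; see Balkema and Embrechts (2007). We need a local version of it.

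For an increasing affine map $\phi$, put $O_\phi=(0,1)\cap\phi((0,1))$. Call $\phi$ a *symmetry* of a locally finite measure $\gamma$ on $(0,1)$ if the restrictions of $\gamma$ and of its image $\phi_*\gamma$ to $O_\phi$ are linearly dependent. Symmetries arise as follows.

**(S)** Suppose that $\gamma_n,\gamma_n'\to\gamma$ vaguely on $(0,1)$, that $\phi_n\to\phi$ with positive slope, and that $\gamma_n=\rho_n\,\phi_{n*}\gamma_n'$ on $O_{\phi_n}$ with $\rho_n>0$. Then $\phi$ is a symmetry of $\gamma$.

To see this, divide by $1+\rho_n$ and pass to a subsequence.

**Proposition 1.** *Let $\gamma\ne0$ have symmetries $\phi_n\neq\mathrm{id}$ with $\phi_n\to\mathrm{id}$. Then $\gamma$ is a multiple of a point mass, or has a density proportional to $e^{cx}$, or has a density*
$$c_-(\theta-x)_+^\alpha+c_+(x-\theta)_+^\alpha,\qquad \theta,\alpha\in\mathbb R,\quad c_\pm\ge0.\tag{5}$$
*In (5), $\alpha>-1$ if $0<\theta<1$. If all $\phi_n$ fix $0$, then (5) holds with $\theta=0$.*

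*Proof.* Write $\phi_n=\mathrm{id}+\epsilon_nL_n$, with $\epsilon_n\to0$ and $L_n$ affine of norm one. Along a subsequence, $L_n\to L\ne0$. For large $n$, both $\gamma$ and $\phi_{n*}\gamma$ charge $O_{\phi_n}$. So there are constants $\rho_n$ such that, for each $f\in C_c^\infty(0,1)$ and all large $n$,
$$\int f\circ\phi_n\,d\gamma=\rho_n\int f\,d\gamma .$$
Hence $\epsilon_n^{-1}(\rho_n-1)\int f\,d\gamma\to\int Lf'\,d\gamma$. Taking one $f$ with non-zero integral shows that $\epsilon_n^{-1}(\rho_n-1)$ converges. Thus $(L\gamma)'$ is a constant multiple of $\gamma$ in the sense of distributions.

If $L$ is constant, $\gamma$ has an exponential density. Otherwise $L$ has a zero $\theta$ and $((x-\theta)\gamma)'=(\alpha+1)\gamma$ for some $\alpha$. This gives (5) away from $\theta$. If $0<\theta<1$ and $\gamma$ is not concentrated at $\theta$, local finiteness gives $\alpha>-1$. Then (5) solves the equation across $\theta$, so an atom $w\delta_\theta$ must solve it too. This means $(\alpha+1)w=0$, and so $w=0$. If all $\phi_n$ fix $0$, then $L(0)=0$. ∎

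Comparing the logarithmic derivatives of the densities of $\gamma$ and $\phi_*\gamma$ gives a second observation.

**(F)** Let $\gamma$ have full support, and let $\phi$ be a symmetry with $O_\phi\ne\emptyset$. If the density is proportional to $e^{cx}$ with $c\ne0$, then $\phi$ is a translation. If it is (5) with $\alpha\ne0$, then $\phi(\theta)=\theta$.

### Proof of Theorem 1

Put $p_T=F(t(T))$ and $q_T=\mathbb P(Y<T)$, so that $m_T=q_T-p_T$ and $p_T,q_T\to1$. The left side of (3) has quantile function
$$g_T(u)=\frac{Q(p_T+um_T)-b_T}{a_T},\qquad 0<u<1.$$
So (3) means that $g_T$ converges to the quantile function $g$ of $G$ at its continuity points. The convergence is locally uniform when $g$ is continuous.

*Sufficiency.* With $y=1/(1-p_T)$ we have $Q(p_T+um_T)=U\big(y/\{1-(1-\pi_T)u\}\big)$. Hence (1) and $\pi_T\to\pi<1$ give the limit $G_{\xi,\pi}$, for every real $\xi$. Under the conditions in (b), for $1<v<\lambda$,
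$$\mathbb P(Y\le vt\mid Y\in W_T)=\frac{F(vt)-F(t)}{F(T-)-F(t)}\to\frac{\log v}{\log\lambda}.$$
For (c), apply this to $1/(y^*-Y)$.

*Necessity.* Since $G$ is continuous, $g$ is strictly increasing and $\gamma=dg$ has full support. Put
$$\phi_{T,S}(u)=\frac{p_S-p_T+um_S}{m_T}.$$
This map has slope $m_S/m_T$, and $\phi_{T,S}(1)=1+(q_S-q_T)/m_T$. Where both sides are defined,
$$a_T\,g_T(\phi_{T,S}(u))+b_T=a_S\,g_S(u)+b_S.\tag{6}$$
By (S), every limit point of $\phi_{T,S}$ with positive slope, as $T,S\to y^*$, is a symmetry of $\gamma$. Continuity of $G$ also provides positive numbers $\varepsilon_T\to0$ such that
$$\mu\{y\}\le\varepsilon_Tm_S\qquad\text{for all } S\ge T,\ y\in W_S.\tag{7}$$

*Step 1: successors.* Fix a small $\eta>0$. To each $T$ near $y^*$ we assign a successor $T^+\in(T,y^*)$, in such a way that every *orbit* $T_{j+1}=T_j^+$ tends to $y^*$. Along an orbit we write $m_j=m_{T_j}$, and so on.

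Assume $(\mathcal C)$, and let $\Delta(S,S')=\mu(W_S\triangle W_{S'})$. As $S,S'\ge T$ approach a point $S_0<y^*$, the symmetric difference shrinks to a subset of $\{t(S_0),S_0\}$. By (7),
$$\Delta(S,S')\le2\varepsilon_T\{m_S+\Delta(S,S')\}+r,$$
where $r\to0$ as $S,S'\to S_0$. For $\varepsilon_T\le1/4$ this gives
$$\Delta(S,S')\le4\varepsilon_Tm_S+2r.\tag{8}$$
Take $S_0=\inf\{S>T:\Delta(T,S)>\eta m_T\}$. It is below $y^*$ because $t\to y^*$. There are points $S\in[T,S_0]$ arbitrarily close to $S_0$ with $\Delta(T,S)\le\eta m_T$, and hence with $m_S\le2m_T$. By (8) we can therefore choose $T^+\ge S_0$ so close to $S_0$ that
$$\Delta(T,T^+)>\eta m_T,\qquad \Delta(T,S)\le(\eta+9\varepsilon_T)m_T\quad\text{for all }S\in[T,T^+].\tag{9}$$
If an orbit converged to some $S_1<y^*$, we would have $\liminf m_j\ge m_{S_1}>0$. Then (8) would contradict the first part of (9) as soon as $4\varepsilon_{T_0}<\eta$.

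When $S>T$ and $\Delta(T,S)<m_T$, we have $\Delta(T,S)=|p_S-p_T|+q_S-q_T$. So every limit point $\phi$ of $\phi_{T,T^+}$ satisfies
$$|\phi(0)|+\phi(1)-1=\eta,\qquad\phi(1)\ge1.\tag{10}$$
Letting $\eta\to0$, we obtain symmetries different from the identity and converging to it.

Assume instead $(\mathcal R)$, so that $m_T/C\le1-q_T\le Cm_T$ for some $C\ge1$. Fix $y$ near $y^*$ and let $T\downarrow y$. Then $m_T$ stays away from zero while $\mu((y,T))\to0$, so eventually $y\in W_T$. By (7),
$$\mu\{y\}=o(1-F(y))\qquad(y\uparrow y^*).\tag{11}$$
For fixed $0<\delta\le1/(3C)$, the point $S=Q(q_T+\delta m_T)$ therefore satisfies
$$q_S-q_T=(\delta+o(1))m_T,\qquad \frac1{2C^2}\le\frac{m_S}{m_T}\le C^2 .$$
Take $\delta=\eta$ to define $T^+$. Then $1-q_j$ decreases geometrically, so orbits tend to $y^*$. Every limit point $\phi$ of $\phi_{T,T^+}$ satisfies
$$\phi(1)=1+\eta,\qquad\text{with slope in }[1/(2C^2),\,C^2].\tag{12}$$
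Next take the $N$ points $S$ given by $\delta=i/N^2$, $i=1,\dots,N$, and pass to a subsequence along which all $N$ ratios $m_S/m_T$ converge. Two of the limits differ by at most $C^2/(N-1)$. Comparing these two windows yields a symmetry with $0<\phi(1)-1=O(1/N)$ and slope $1+O(1/N)$.

Under either condition, Proposition 1 now applies to $\gamma$.

*Step 2: the symmetry relating successive windows.* If $\gamma$ is a multiple of Lebesgue measure we are in case (d). Exclude this from now on. The exponential density is treated in Step 5, so suppose that $\gamma$ has density (5).

Let $\phi$ be a limit point of $\phi_{T,T^+}$, with slope $s$. We claim that $\phi(\theta)=\theta$ if $\eta$ is small enough. For $\alpha\ne0$ this is (F), as $O_\phi\ne\emptyset$ by (10) or (12). For $\alpha=0$, the density has a single jump, at $\theta\in(0,1)$. For small $\eta$,
$$\phi(\theta)\le1+\eta-s(1-\theta)<1\le\phi(1).$$
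So $O_\phi$ contains the larger of $\theta$ and $\phi(\theta)$. The densities of $\gamma$ and $\phi_*\gamma$ must both jump there, which proves the claim.

Consequently $\phi(1)-1=(s-1)(1-\theta)\ge0$, and $s\ne1$ because $\phi\ne\mathrm{id}$. If $\theta<1$, every limit point has $s>1$. Then $m_{T^+}>m_T$ for all $T$ near $y^*$, contradicting $m_j\to0$. Hence $\theta\ge1$, and after rescaling
$$g'(u)=(\theta-u)^{-\xi-1},\qquad\xi\ne-1.$$
Thus $G$ is of type $G_{\xi,\pi}$ with $\pi=1-1/\theta$.

*Step 3: the truncated fraction.* We show that
$$\frac{1-p_T}{m_T}\to\theta,\tag{13}$$
which is equivalent to $\pi_T\to\pi$.

Let $\theta>1$. Then (10) or (12) determines $s$ uniquely, with $s<1$ and $s\to1$ as $\eta\to0$. So $m_{T^+}/m_T\to s$. The point $z_T=p_T+\theta m_T$ satisfies
$$z_{T^+}-z_T=m_T\{\phi_{T,T^+}(\theta)-\theta\}=o(m_T).$$
Along the orbit starting at $T$ we have $z_j\to1$ and $\sum_j m_j=O(m_T)$. Summing gives $1-z_T=o(m_T)$, which is (13).

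Let $\theta=1$. This is incompatible with (12), so we are under $(\mathcal C)$. Now $s=1\pm\eta$, and the windows may grow as well as shrink. Fix $\epsilon\le1/24$. By (F) and compactness, for all $T<S$ close enough to $y^*$,
$$\frac14\le\frac{m_S}{m_T}\le4\ \text{ and }\ q_S-q_T\le\frac{m_T}8\quad\Longrightarrow\quad q_S-q_T\le\epsilon m_T.\tag{14}$$
Take $\eta<1/8$. Along an orbit starting close enough to $y^*$, we have $m_{j+1}/m_j\in[1/2,2]$ and $q_{j+1}-q_j\le m_j/8$. Call a pair $i<j$ an *arch* if $m_l\ge\max(m_i,m_j)$ whenever $i<l<j$. Every arch has $m_j/m_i\in[1/2,2]$.

We claim that every arch satisfies $q_j-q_i\le\epsilon m_i$, and use induction on $j-i$. For $j=i+1$, apply (14). Otherwise let $l$ minimise $m_l$ over $i<l<j$. Then $(i,l)$ and $(l,j)$ are arches, and $m_l\le2m_i$. Hence $q_j-q_i\le3\epsilon m_i$, and (14) improves this to $\epsilon m_i$.

Now let $i_0=0$, and let $i_{k+1}$ be the first index after $i_k$ at which $m$ falls below $m_{i_k}$. These indices exist since $m_j\to0$, and each pair $(i_k,i_{k+1})$ is an arch. Let $K$ be the first $k$ with $m_{i_k}\le m_0/2$. For $k\le K$ we have $m_{i_k}/m_0\in[1/4,1]$. If $q_{i_{k-1}}-q_0\le\epsilon m_0$, then $q_{i_k}-q_0\le2\epsilon m_0$, which (14) again improves to $\epsilon m_0$. Thus $q_{i_K}-q_0\le\epsilon m_0$, while the mass has at least halved. Repeating from $i_K$ and summing gives $1-q_0\le2\epsilon m_0$. As $\epsilon$ is arbitrary, (13) follows.

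*Step 4: the domain of attraction.* Fix an orbit and put $w_j=p_j+m_j/2$, so that $w_j\to1$. For $\eta$ small and $j$ large, $|w_{j+1}-w_j|\le m_j/4$. Given a large $y$, let $j$ be the last index with $w_j\le1-1/y$. Then
$$1-\frac1y=p_j+um_j,\qquad \frac12\le u\le\frac34.$$
Define $u_v$ by $1-1/(vy)=p_j+u_vm_j$. By (13), $\theta-u_v=(\theta-u)/v+o(1)$. For $v$ in a fixed neighbourhood of 1, the point $u_v$ stays in a compact subset of $(0,1)$, and
$$\frac{U(vy)-U(y)}{a_j}=g(u_v)-g(u)+o(1)=(\theta-u)^{-\xi}k_\xi(v)+o(1).$$
This is (1) for $v$ near 1, with $a_Y(y)=a_j(\theta-u)^{-\xi}$.

This local statement implies (1) for all $v$. Indeed, applying it to $v$, $w$ and $vw$, all near 1 and with $w\ne1$, gives
$$\frac{a_Y(vy)}{a_Y(y)}\to\frac{k_\xi(vw)-k_\xi(v)}{k_\xi(w)}=v^\xi.$$
The set of $v$ for which both this limit and (1) hold is closed under multiplication. It contains a neighbourhood of 1, so it is $(0,\infty)$. This proves (a).

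*Step 5: the exponential density.* Let $\gamma$ have density proportional to $e^{cu}$, $c\neq0$. Normalise so that $g(u)=\operatorname{sign}(c)e^{cu}$, and put $\lambda=e^{|c|}$. By (F), $\phi_{T,T^+}$ converges to the translation by some $\delta\in(0,1)$. Hence $m_{T^+}\sim m_T$. Iterating $N$ times gives $\liminf(1-q_T)/m_T\ge N\delta$ for every $N$. Thus $\pi_T\to1$, and we are under $(\mathcal C)$.

By (9) and (F), all limit points of $\phi_{T,S}$ with $S\in[T,T^+]$ are translations by some $d\in[0,\delta]$. Since $g(u+d)=e^{cd}g(u)$, identity (6) gives, uniformly in such $S$,
$$m_S\sim m_T,\qquad a_S\asymp a_T,\qquad b_S-b_T=o(a_T),\qquad\text{and}\qquad a_{T^+}/a_T\to e^{c\delta}.\tag{15}$$

Let $c>0$ and fix an orbit. Then $a_j$ grows geometrically and $b_j=o(a_j)$. By (15), $a_T\to\infty$ and $b_T=o(a_T)$ along all $T$. So $y^*=\infty$, and $Y/a_T$ given $Y\in W_T$ converges in law to $\lambda^V$.

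In particular, the measures $\mu_j=\mu(a_j\,\cdot)/m_j$ converge vaguely on $(1,\lambda)$ to the scale invariant measure $\nu(dv)=dv/(v\log\lambda)$. For each $k\in\mathbb Z$ we have $a_{j+k}/a_j\to\lambda^{k\delta}$ and $m_{j+k}\sim m_j$. Hence $\mu_j\to\nu$ also on $(\lambda^{k\delta},\lambda^{k\delta+1})$. These intervals cover $(0,\infty)$, so $\mu_j\to\nu$ vaguely on $(0,\infty)$.

By scale invariance, $\mu(y\,\cdot)/m_j\to\nu$ whenever $y\asymp a_j$. This gives $F\in\Pi$, with $\ell(y)=m_j/\log\lambda$ for $a_j\le y<a_{j+1}$. It also gives $\mu(a_T\,\cdot)/m_T\to\nu$. The restriction of this measure to $W_T/a_T$ converges to the restriction of $\nu$ to $(1,\lambda)$, and $\nu$ has full support. Therefore $t(T)/a_T\to1$ and $T/a_T\to\lambda$, which proves (b).

Let $c<0$. Then $a_j$ decreases geometrically, and by (15) $b_T$ has a finite limit $b$ with $b-b_T=o(a_T)$. The median of $Y$ given $Y\in W_T$ tends both to $b$ and to $y^*$, so $b=y^*$. Hence $a_T/(y^*-Y)$ given $Y\in W_T$ converges in law to $\lambda^V$. The preceding argument, applied to $1/(y^*-Y)$ with scale $1/a_T$, proves (c).

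Finally, the four cases and their parameters are distinguished by $g''/g'$, which does not depend on location and scale. ∎

### Proof of Corollary 1

Let $Y\in\mathcal D_\xi$. Then $\mathbb P(Y\ge y)\sim\mathbb P(Y>y)$ as $y\uparrow y^*$. The rule $t(T)=Q(1-2\mathbb P(Y\ge T))$ therefore has $\pi_T\to1/2$, and the sufficiency argument above applies.

Conversely, assume $(\mathcal R)$. By Theorem 1 only the case $g(u)=u$ remains. Put $\delta=1/(4C)$. By (11), for large $y$ we can choose $T$ with $1-q_T\sim(1-\delta)/y$. Then $ym_T$ stays away from $0$ and $\infty$, and $1-1/y=p_T+um_T$ with
$$1-u=\frac{\delta+o(1)}{ym_T}\in\Big[\frac{\delta}{2C},\frac12\Big].$$
For $v$ near 1 it follows that
$$U(vy)-U(y)=\frac{a_T}{ym_T}\{1-1/v+o(1)\}.$$
As in Step 4, this implies (1) with $\xi=-1$. ∎

### Proof of Theorem 2

Write $h(T)=T-t(T)$. We first show that any rule has overlapping windows of comparable length. The next two propositions use only that $h>0$ and $t(T)\to\infty$. The counting argument in the first comes from Diophantine approximation (Peres and Schlag, 2010; Badziahin and Velani, 2011). The second uses a point selection in the style of Ekeland's principle.

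**Proposition 2.** *For each $\eta\in(0,1)$ there is a $\delta>0$ for which there are arbitrarily large $T<S$ with*
$$\delta\le\frac{S-T}{h(T)}\le\eta,\qquad\Big|\frac{h(S)}{h(T)}-1\Big|\le\eta .$$

*Proof.* Put $N=2\lceil1/\eta\rceil^2$, and choose an integer $r\geq2$ with $N(2/3)^{r-1}\le1/2$. Take any $B$ so large that $t\ge0$ on $I=[B,2B]$. The closed dyadic subintervals of $I$ of generation $j$ have length $\ell_j=2^{-j}B$. The sets
$$A_j=\{T\in I:\ell_j<h(T)\le2\ell_j\},\qquad j\ge0,$$
cover $I$. Mark an interval of generation $j+r$ if it meets $A_j$.

Suppose that, for every $j$, each interval of generation $j$ has at most $N$ marked descendants of generation $j+r$. Let $n_i$ count the intervals of generation $i$ that are unmarked and have no marked ancestor. Then $n_i=2^i$ for $i<r$, and
$$n_i\ge2n_{i-1}-Nn_{i-r}\qquad(i\ge r).$$
By induction and the choice of $r$, $n_i\ge\frac32n_{i-1}$ for all $i\geq1$. So there is a nested sequence of unmarked intervals, one from each generation. Their common point lies in no $A_j$, a contradiction.

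Hence some interval of some generation $j$ has more than $N$ marked descendants of generation $j+r$. Keeping every other one, we find more than $\lceil1/\eta\rceil^2$ points of $A_j$ in that interval, at mutual distances at least $2^{-r}\ell_j$. The corresponding pairs $(T,h(T))/\ell_j$ lie in a unit square. Two of them are therefore within $\eta$ in both coordinates. They satisfy the assertion with $\delta=2^{-r-1}$. ∎

**Proposition 3.** *Let $0<u<v<1$ and $\Lambda>1$, and put $J(T)=[t(T)+uh(T),\,t(T)+vh(T)]$. There is an $\epsilon>0$ for which there are arbitrarily large $T$ and points $S\in J(T)$ with $\epsilon\le h(S)/h(T)\le\Lambda$.*

*Proof.* Put $K=\Lambda/(\Lambda-1)$ and $\epsilon=(v-u)/(2K)$. Suppose that no such pair exists with $T\ge B$, where $B$ is so large that $t\ge0$ on $[B,\infty)$. Call $T\ge B$ a *summit* if $h<\epsilon h(T)$ throughout $J(T)$.

From any point $S_i\ge B$ that is not a summit, we can step to some $S_{i+1}\in J(S_i)$ with $h(S_{i+1})>\Lambda h(S_i)$. Along such a walk,
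$$S_0-t(S_i)\le\sum_{l\le i}h(S_l)\le Kh(S_i).\tag{16}$$
Choose $B'\ge B$ with $t\ge B$ on $[B',\infty)$, and start from $S_0>KB'$. If $S_i\ge B$, then (16) gives $S_0\le KS_i$. Hence $S_i>B'$ and $J(S_i)\subset[B,\infty)$. So the walk never leaves $[B,\infty)$. It must stop, since $h(S_i)\le S_0$. This gives a summit $T$ with $J(T)\subset[B,\infty)$.

Given such a summit, start a new walk at the midpoint $S_0$ of $J(T)$. If $S_i\in J(T)$, then (16) gives
$$S_0-t(S_i)<K\epsilon h(T)=|J(T)|/2,$$
so $J(S_i)\subset J(T)$. The walk therefore stays in $J(T)$. It ends at a summit $T'$ with $J(T')\subset J(T)$ and $h(T')<\epsilon h(T)$. Repeating this produces nested compact intervals, at whose common point $h=0$. This is a contradiction. ∎

*Necessity.* Let $G_T$ be the law on the left of (3) under (4). If $G((0,1))=0$ we are in case (v), so assume that the restriction $\gamma$ of $G$ to $(0,1)$ is non-zero. Put
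$$\psi_{T,S}(x)=\frac{t(S)-t(T)+xh(S)}{h(T)}.$$
The measures $G_T$ and $(m_S/m_T)(\psi_{T,S})_*G_S$ are the restrictions of one and the same measure to $(0,1)$ and to $\psi_{T,S}((0,1))$. By (S), limit points of $\psi_{T,S}$ with positive slope are symmetries of $\gamma$. Proposition 2 thus gives symmetries $\phi_\eta$ with $\phi_\eta(1)>1$ and $\phi_\eta\to\mathrm{id}$ as $\eta\to0$. Hence $\gamma$ has one of the forms in Proposition 1. In particular it has at most one atom.

We next examine atoms at $0$ and $1$. Fix a small $\eta$ and write $\phi=\phi_\eta$. Both $G$ and $\phi_*G$ charge $O_\phi$, so $m_S/m_T$ has a limit $\rho\in(0,\infty)$ along the sequence defining $\phi$. Passing to the limit in the two restrictions gives
$$G\le\rho\,\phi_*G\ \text{ on }\phi((0,1)),\qquad \rho\,\phi_*G\le G\ \text{ on }(0,1).$$
An atom of $G$ at 1 would give an atom of $\gamma$ at $\phi_\eta^{-1}(1)$. These points tend to 1 as $\eta\to0$, which is impossible. If $\phi_\eta(0)\ne0$, an atom at 0 likewise gives an atom of $\gamma$ at $\phi_\eta(0)$ or $\phi_\eta^{-1}(0)$. So if $G\{0\}>0$, then $\phi_\eta(0)=0$ for all small $\eta$. In that case Proposition 1 gives (5) with $\theta=0$, and $\alpha>-1$ because $\gamma$ is finite. This is case (iv).

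We may now assume that $G=\gamma$. The laws allowed by Proposition 1 but absent from the list have density (5) and fall into three groups. To exclude them we use Proposition 3. For any $0<u<v<1$ and $\Lambda>1$, it gives a symmetry $\phi$ with $\phi(1)\in[u,v]$ and slope $s\le\Lambda$. Note that $O_\phi\neq\emptyset$.

1. *$\theta\ge1$ and $\alpha\ne0$.* By (F), $\phi(\theta)=\theta$. But $\phi(\theta)\le v+\Lambda(\theta-1)<\theta$ if $v=1/2$ and $\Lambda$ is close to 1.

2. *$0<\theta<1$, $\alpha\ne0$ and $c_-,c_+>0$.* Again $\phi(\theta)=\theta$ by (F). But $\phi(\theta)<\phi(1)<\theta$ if $v<\theta$.

3. *$1/2<\theta<1$ and $c_->0$, with either $c_+=0$, or $\alpha=0$ and $c_+\ne c_-$.* Since $1-\theta<\theta$, we can choose $\Lambda(1-\theta)<u<v<\theta$. Then $\phi(\theta)=\phi(1)-s(1-\theta)>0$, so that $\phi(\theta)\in O_\phi\subset(0,\theta)$. On $O_\phi$ the density of $G$ is positive and continuous. That of $\phi_*G$ is positive to the left of $\phi(\theta)$, and either jumps at this point or vanishes to its right. The two are not linearly dependent.

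This proves necessity.

*Sufficiency.* Let $d$ be the Lévy metric. For a measure $\nu$, let $\nu_{t,T}$ be its normalised restriction to $(t,T)$, mapped affinely onto $(0,1)$. Let $\mathcal B$ be the set of laws $G$ with the following property: for each $\epsilon>0$ there is a finite measure $\nu$ on $(0,1)$ such that every $T\in(\epsilon,1]$ has a threshold $t\in[0,T)$ with $d(\nu_{t,T},G)\le\epsilon$. The set $\mathcal B$ is weakly closed.

Every $G\in\mathcal B$ is a limit. To see this, build $\mu$ inductively by placing on each interval $(n,n+1)$, $n\ge1$, a multiple of such a measure, with $\epsilon=\epsilon_n$. Begin with $\epsilon_1=1/2$. For $n\ge2$, let $t_n\in[n-1,n)$ be the threshold that the previous block assigns to $T=n$. Choose $\epsilon_n\le(n-t_n)/n$, and give the new block a total mass of at most $2^{-n}\mu((t_n,n))$. The resulting measure is finite, and we normalise it.

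For $T\in(n+\epsilon_n,n+1]$, use the thresholds of the new block. For $T\in(n,n+\epsilon_n]$, use $t_n$. In the latter case the window differs from $(t_n,n)$ by at most $1/n$ in relative length and $2^{-n}$ in relative mass. Hence (3)–(4) hold with limit $G$.

For this parent, $\mathbb P(Y\ge n\mid Y>t_n)\to0$. So the untruncated excesses over $t_n$ also converge in type to $G$. If $Y$ were in a max-domain of attraction, they would converge in type to an unbounded GPD, since $y^*=\infty$. By the convergence of types theorem this is impossible when $G$ is non-degenerate, which proves the last assertion of Theorem 2.

It remains to show that every listed law lies in $\mathcal B$. For each $\epsilon$, it suffices to give a measure $\nu$ on $(0,\infty)$ and thresholds $t(T)\ge0$ with $d(\nu_{t(T),T},G)\le\epsilon$ for all $T$ above some $K$, such that the windows with $K<T\le K/\epsilon$ cover a set of finite mass. One then restricts $\nu$ to this set and rescales.

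For (i), use the density $e^{cy}$ with $t=T-1$, or the density $y^\alpha$ with $t=T|\theta|/(1+|\theta|)$. The windows have exactly the law $G$.

For (ii) and (iii), put $\chi=\theta/(1-\theta)$. Write $T=j+z$ with $j$ an integer and $0<z\le1$, and take $t=j-\chi z$. Then $j$ has relative position $\theta$ in the window.

- For (ii), use the density $M^j(y-j)^\alpha$ on $(j,j+1-\eta)$ and zero elsewhere. The part of the window to the right of $j$ has the required shape up to $O(\eta)$ in total variation. The part to the left has no mass if $\chi z\le\eta$. Otherwise its relative mass is $O(1/M)$, for fixed $\eta$. Choose $\eta$ small and then $M$ large.

- For the density with heights $c_-$ and $c_+$ in (iii), use the density $(c_+/c_-)^j$ on $(j,j+1)$. Since $\chi\le1$, the windows have exactly the law $G$.

- For $(\theta-x)_+^\alpha$ with $\theta<1/2$, use the density $M^{-j}(j-y)^\alpha$ on $(j-\chi,j)$ and zero elsewhere. The part of the window to the left of $j$ has exactly the required shape. The part to the right has no mass if $z\le1-\chi$, and relative mass $O(1/M)$ otherwise. The case $\theta=1/2$ follows because $\mathcal B$ is closed.

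For (iv), with weight $w\in(0,1)$ at zero, use the density $1/y$ on $(0,1)$ and $y^\alpha$ on $(1,\infty)$. Choose $t(T)\in(0,1)$ so that $(t,1)$ carries the fraction $w$ of the mass of the window. Then $\nu_{t,T}\to G$ as $T\to\infty$.

Finally, the laws in (v) are weak limits of those in (ii) as $\alpha\downarrow-1$, or of those in (iv) as $\alpha\to\infty$. ∎
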